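# LARGE DEVIATIONS FOR RECURSIVE ALGORITHMS WHOSE NOISE REMEMBERS THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle for recursions in which each step is a random map of order one followed by a small Lipschitz increment. The maps are selected by a state-dependent Markov chain with a positive continuous density on a compact space. Their compositions must have bounded orbits and uniformly bounded, uniformly Lipschitz derivatives, but they need not mix or contract. The model covers stochastic approximation with singular state-dependent noise, algorithms that reuse stale information, and algorithms on random networks. The rate function comes from a hybrid control problem indexed by the idempotents of a compact semigroup. In general it is not an integral action of the slow variable. We compute it for symmetric averaging and for stale copies, and show that the bounds on the derivatives cannot be omitted.

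**Key words.** stochastic approximation, large deviations, singular noise, distributed algorithms, compact semigroups

**AMS subject classifications.** 60F10, 62L20, 60B15

## 1. Introduction.

The subject of this paper is the large deviation behavior of recursive algorithms whose noise can store past values of the estimate. With gain $1/n$, such an algorithm reads

$$\theta_{j+1}=\theta_j+\tfrac1nF(\theta_j,\eta_{j+1},Z_{j+1}),\qquad \eta_{j+1}=G(\theta_j,\eta_j,Z_{j+1}), \tag{1.1}$$

where $\theta_j$ is the estimate, $\eta_j$ is the noise, and $Z_j$ is the random input. Boué, Hernández-Hernández, and Ellis [3] prove a large deviation principle when the transition law of the noise has a density, bounded above and below, with respect to one fixed measure. Their rate function is an action $\int L(\phi,\dot\phi)\,dt$ computed from the noise process with $\theta$ held fixed. They point to more general state-dependent processes, and to the ergodic properties these would need, as the next problem.

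Many algorithms have no such density. The variable $\eta_j$ may be a copy of an earlier estimate, a table of stored gradients [17], or the disagreement between processors that communicate at random times [13, 18]. Holding $\theta$ fixed is still the basic tool for proving convergence [14]. For large deviations it gives the wrong answer, even when the fixed process is uniformly ergodic. A link that fails with positive probability can stay down for a number of steps of order $n$, at a cost of order $n$. During that time part of the noise is a second slow variable. We identify all the slow variables that can appear in this way, together with their dynamics and their cost.

**The model.** Let $\mathcal S$ be a compact metric space, whose points we call *letters*. Let $E\subset\mathbb R^d$ be closed and convex with nonempty interior. Starting from $X_0^n=x\in E$ and $Z_0^n=\xi\in\mathcal S$, define

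$$X^n_{j+1}=W(X^n_j,Z^n_{j+1})+\tfrac1n\,b(X^n_j,Z^n_{j+1}), \tag{1.2}$$

where the conditional law of $Z^n_{j+1}$ given the past is $p(d\zeta|X^n_j,Z^n_j)$. The algorithm (1.1) is the case $X=(\theta,\eta)$ and $W=(\theta,G)$. We write $W_\zeta=W(\cdot,\zeta)$ and denote composition by juxtaposition.

*Hypothesis* H.1.

(a) $W$ and $b$ are continuous. The function $b$ is bounded, and is Lipschitz in $x$ uniformly in $\zeta$. There is $\varepsilon_0>0$ such that $W+\varepsilon b$ takes values in $E$ for $0\le\varepsilon\le\varepsilon_0$.

(b) $p(d\zeta|x,\xi)=\tilde p^x(\xi,\zeta)\vartheta(d\zeta)$, where $\vartheta$ is a probability measure with full support and $\tilde p$ is strictly positive and continuous on $E\times\mathcal S^2$.

(c) There is $C_0\ge1$ such that every finite composition $s=W_{\zeta_k}\cdots W_{\zeta_1}$ is continuously differentiable and, for $x,y\in E$,

$$|s(x)|\le C_0(1+|x|),\qquad \|Ds(x)\|\le C_0,\qquad \|Ds(x)-Ds(y)\|\le C_0|x-y|.$$

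We always take $n\ge1/\varepsilon_0$. Part (b) concerns only the input. It holds for independent letters with any common law, including a discrete one, and gives no density to $\eta$ in (1.1). Part (c) bounds the sensitivity to initial data without requiring that they be forgotten. It holds in the following cases.

1. $W(x,\zeta)=x$. This is the random walk of [3].
2. The $W_\zeta$ are linear and nonexpansive for a common norm. This includes every continuous family of stochastic matrices acting on the estimates of several processors, with no assumption of symmetry or connectivity. Copying one variable into another is a special case.
3. A model satisfying (c) is enlarged by a component $\eta\mapsto G(x,\eta,\zeta)$ on a compact convex set. Here $G$ is a uniform contraction in $\eta$, and its derivative in $(x,\eta)$ is bounded and Lipschitz, uniformly in $\zeta$. The bounds in (c) follow by summing a geometric series. Examples are momentum terms and contracting autoregressions with bounded inputs.

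Theorem 2.1 gives the large deviation principle under H.1 alone. Section 5 makes the rate function explicit for two classes of algorithms. Section 6 shows that it need not be an integral action, and that without (c) there may be no large deviation principle.

The closest results for state-dependent noise are [3] and the following. Dupuis [7] starts from a limiting logarithmic moment generating function of the fixed process. Hult, Lindhe, Nyquist, and Wu [11] allow decreasing gains and noncompact noise, but assume transition densities and transitivity. Kifer [12] also treats hyperbolic deterministic fast motions, which are singular but lie outside H.1(c). In all these papers the rate function is an integral action.

For random networks, Bajović, Xavier, Moura, and Sinopoli [2] identify the exponential cost of staying disconnected. Bajović [1] studies linear averaging of independent observations and obtains bounds on the rate function that agree for certain networks. We know of no earlier large deviation principle for the nonlinear model (1.2).

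Our proof uses the weak convergence viewpoint of [3, 8] and the process-level entropy of Donsker and Varadhan [6]. Weighting an increment by the product of all later communication matrices comes from [13, 18]. Joining pieces of trajectories by short words is a familiar device; see [4] for reducible chains. Idempotents are classical in the limit theory of random walks on compact semigroups [10], where the minimal ideal governs typical behavior. Here the idempotents outside that ideal also contribute.

## 2. The main theorem.

Let $\Sigma$ be the closure, under locally uniform convergence, of the set of finite compositions of the $W_\zeta$, the identity included. By the Arzelà–Ascoli theorem, $\Sigma$ is a compact metrizable semigroup with jointly continuous multiplication. Its elements obey the bounds in H.1(c), and convergence in $\Sigma$ implies locally uniform convergence of derivatives. For an idempotent $e=e^2\in\Sigma$, let $E_e=\{y\in E:ey=y\}$.

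Let $\Omega=(\mathcal S\times\Sigma\times\Sigma)^{\mathbb Z}$, with coordinates $(z_j,u_j,v_j)$ and shift $\sigma$. Let $\Omega_0$ be the closed subset on which

$$u_j=W_{z_j}u_{j-1},\qquad v_{j-1}=v_jW_{z_j}\qquad\text{for all }j.$$

One should think of $u_j$ as the composition of the maps up to time $j$, and of $v_j$ as the composition of the later ones. On $\Omega_0$ the product $v_ju_j$ does not depend on $j$. For a given sequence of letters we write $W_{(i,j]}=W_{z_j}\cdots W_{z_{i+1}}$.

For a shift-invariant probability measure $Q$ on $\Omega$, let $Q_{[\ell]}$ be the law of $(z_1,\dots,z_\ell)$ and put

$$h(Q)=\sup_{\ell\ge1}\frac1\ell R(Q_{[\ell]}\|\vartheta^\ell),$$

where $R$ is relative entropy. Given an idempotent $e$, we call $Q$ an *$e$-regime* if it is carried by $\Omega_0$ and, $Q$-almost surely,

$$v_0u_0=e,\qquad ev_0=v_0.$$

Its *drift* is

$$V_Q(y)=\int Dv_1(u_1y)\,b(u_0y,z_1)\,dQ. \tag{2.1}$$

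By Lemma B.2, the equation $\dot y=V_Q(y)$ defines a forward flow $\Phi^Q_t$ on $E_e$.

A *program* $\pi$ consists of times $0=t_0<\dots<t_k=1$, idempotents $e_i$ and $e_i$-regimes $Q_i$ for $1\le i\le k$, and elements $s_1,\dots,s_{k+1}\in\Sigma$. Its path $\psi=\psi_\pi$ is defined by $\psi(0-)=x$ and

$$\psi(t)=\Phi^{Q_i}_{t-t_{i-1}}\big(e_is_i\psi(t_{i-1}-)\big)\quad(t_{i-1}\le t<t_i),\qquad \psi(1)=s_{k+1}\psi(1-).$$

Write $Q(t)=Q_i$ on $[t_{i-1},t_i)$. The occupation measure $\mu_\pi$ and the cost $\mathcal C(\pi)$ are given by

$$\int f\,d\mu_\pi=\int_0^1\!\!\int f(t,u_0\psi(t))\,dQ(t)\,dt,$$

$$\mathcal C(\pi)=\int_0^1\Big[h(Q(t))-\int\log\tilde p^{\,u_0\psi(t)}(z_0,z_1)\,dQ(t)\Big]dt.$$

All large deviation principles below have speed $n$ and a rate function with compact level sets. The *envelope* of a function is its largest lower semicontinuous minorant.

**THEOREM 2.1.** *Assume Hypothesis* H.1, *and fix $x\in E$ and $\xi\in\mathcal S$.*

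(a) *The measures $\mu^n=\frac1n\sum_{j=0}^{n-1}\delta_{(j/n,X^n_j)}$ satisfy the large deviation principle in $\mathcal P([0,1]\times E)$ with the weak topology. The rate function is the envelope of*

$$\mu\mapsto\inf\{\mathcal C(\pi):\mu_\pi=\mu\}.$$

(b) *Let $\Gamma$ be a linear map such that $\Gamma W(y,\zeta)=\Gamma y$ for all $y$ and $\zeta$. The piecewise linear interpolations of $\Gamma X^n_j$ on $[0,1]$ satisfy the large deviation principle in the uniform topology. The rate function is the envelope of*

$$\phi\mapsto\inf\{\mathcal C(\pi):\Gamma\psi_\pi=\phi\}.$$

*Remarks.*

(1) For (1.1), part (b) with $\Gamma(\theta,\eta)=\theta$ gives the sample path principle for the estimate.

(2) The set $E_e$ is the space of variables that are slow during an $e$-regime. In (2.1), $u_0y$ is the actual state, and $Dv_1$ extracts the part of an increment that survives the later maps. Jumps by elements of $\Sigma$ are free, because words of bounded length approximate them.

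(3) Put $\mathcal N(y)=\sup_{s\in\Sigma}|sy|$. This function is $C_0$-Lipschitz, and $|sy|\le\mathcal N(sy)\le\mathcal N(y)$. Hence all $X^n_j$ with $j\le n$, and all points $s\psi_\pi(t)$, lie in one compact set $E_*$. If $b$ is uniformly Lipschitz but unbounded, Gronwall's inequality still bounds $\mathcal N(X_j^n)$. The theorem then applies after a cutoff of $b$ that leaves the process unchanged.

(4) Adjoining time as a coordinate covers gains $g(j/n)/n$ with $g\ge0$ Lipschitz, such as $1/(n+j)$.

We deduce the theorem from a statement about endpoints for independent letters. In it, and in sections 3 and 4 and the appendices, $b$ may depend on two consecutive letters. The increment in (1.2) is then $\frac1nb(X^n_j,Z_j,Z_{j+1})$, and

$$V_Q(y)=\int\varphi(y,\omega)\,Q(d\omega),\qquad \varphi(y,\omega)=Dv_1(u_1y)\,b(u_0y,z_0,z_1).$$

The function $\varphi$ is bounded and continuous on $E\times\Omega$. Put $H(\pi)=\int_0^1h(Q(t))\,dt$.

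**PROPOSITION 2.2.** *Assume* H.1(a) *and* H.1(c). *Let $Z_1,Z_2,\dots$ be independent with a law $\vartheta$ of full support, and let $\delta>0$.*

(a) *For every closed $B\subset E$,*

$$\limsup_n\tfrac1n\log P(X^n_n\in B)\le-\inf\{H(\pi):\operatorname{dist}(\psi_\pi(1),B)\le\delta\}.$$

(b) *For every program $\pi$ there are integers $N_n=n+O(1)$ such that*

$$\liminf_n\tfrac1n\log P(|X^n_{N_n}-\psi_\pi(1)|\le\delta)\ge-H(\pi).$$

*If $u_0=v_0=e_k$ almost surely under the last regime, one can take $N_n=n$.*

The freedom in $N_n$ is needed because the maps may be periodic.

*Proof of Theorem* 2.1. Let $f$ be a bounded Lipschitz vector-valued function on $\mathbb R\times E$, and let $0<\varepsilon<\delta/2$. Choose a bounded Lipschitz function $g$ with $|g-\log\tilde p|\le\varepsilon$ on $E_*\times\mathcal S^2$. Adjoin to the state three components that start at zero, are left fixed by $W$, and have increments

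$$\tfrac1n,\qquad \tfrac1nf(j/n,X^n_j),\qquad \tfrac1ng(X^n_j,Z_j,Z_{j+1}).$$

The enlarged model has the same semigroup and the same regimes. At time $n$ the new components are $1$, $\int f\,d\mu^n$, and a bounded variable $\lambda^n$. At the end of a program they are $1$, $\int f\,d\mu_\pi$, and a number $\lambda_\pi$. If $H(\pi)<\infty$, then $|\mathcal C(\pi)-H(\pi)+\lambda_\pi|\le\varepsilon$.

The true law of the first $n$ letters has a density with respect to $\vartheta^n$ that lies between $e^{n(\lambda^n-\varepsilon)}$ and $e^{n(\lambda^n+\varepsilon)}$. The new components change by $O(1/n)$ between times $n$ and $N_n$. Applying Proposition 2.2(b) with accuracy $\varepsilon$, and then letting $\varepsilon\to0$, gives

$$\liminf_n\tfrac1n\log P\Big(\Big|\int f\,d\mu^n-\int f\,d\mu_\pi\Big|<\delta\Big)\ge-\mathcal C(\pi). \tag{2.2}$$

Next cover the range of $\lambda^n$ by finitely many closed intervals of length $\varepsilon$, and apply Proposition 2.2(a) with accuracy $\varepsilon$ for each of them. Letting $\varepsilon\to0$ gives, for every vector $a$,

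$$\limsup_n\tfrac1n\log P\Big(\Big|\int f\,d\mu^n-a\Big|\le\delta\Big)\le-\inf\Big\{\mathcal C(\pi):\Big|\int f\,d\mu_\pi-a\Big|\le2\delta\Big\}. \tag{2.3}$$

All the measures lie in the compact space $\mathcal P([0,1]\times E_*)$, whose topology is generated by these integrals. Thus (2.2) is the lower bound in (a), and (2.3) with a finite covering gives the upper bound.

The paths in (b) lie in a compact set of uniformly Lipschitz functions. On this set the uniform topology is generated by the functionals $\phi\mapsto\int_0^1 q(t)\phi(t)\,dt$ with $q$ Lipschitz. For the process, such a functional equals $\int q(t)\Gamma y\,\mu^n(dt\,dy)+O(1/n)$. For a program it equals $\int q(t)\Gamma y\,\mu_\pi(dt\,dy)$. So (b) also follows from (2.2) and (2.3). ∎

From now on $C$, and the constants in terms such as $O(\tau^2)$, depend only on $C_0$ and on the bound and Lipschitz constant of $b$.

## 3. Proof of the upper bound.

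We prove Proposition 2.2(a). The idea is to condition on the rare event and inspect the letters near finitely many random times. In the limit, each inspection shows an ergodic process, and the letters between inspections enter only through their composition. Lemma C.1 turns these data into a program.

Suppose that $P(X^n_n\in B)\ge e^{-nc}$ along a subsequence. It suffices to show that the infimum in Proposition 2.2(a) is at most $c$. Throughout this section the letters have the conditional law $\bar P_n$ given $\{X^n_n\in B\}$, so that

$$R(\bar P_n\|\vartheta^n)\le nc. \tag{3.1}$$

*Step 1: sampling.* Fix $m\in\mathbb N$ and put $\tau=1/m$, $k=m^2$, $n_i=\lfloor in/m\rfloor$, and $Y^n_i=X^n_{n_i}$. For $1\le i\le m$, let $\omega^{n,i}\in\Omega$ have coordinates

$$\big(Z_j,\ W_{(n_{i-1},j]},\ W_{(j,n_i]}\big),\qquad n_{i-1}\le j\le n_i,$$

and a fixed value for all other $j$. Independently of the letters, draw $k$ independent uniform points of $\{n_{i-1},\dots,n_i-1\}$, and list them as $J_{i,1}\le\dots\le J_{i,k}$. Set $J_{i,0}=n_{i-1}$, $J_{i,k+1}=n_i$, and

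$$g^n_{i,l}=W_{(J_{i,l},J_{i,l+1}]}\quad(0\le l\le k),\qquad \omega^n_{i,l}=\sigma^{J_{i,l}}\omega^{n,i}\quad(1\le l\le k).$$

These variables take values in compact metric spaces. Along a further subsequence, $(Y^n_i,g^n_{i,l},\omega^n_{i,l})_{i,l}$ converges in distribution to some $(Y_i,g_{i,l},\omega_{i,l})_{i,l}$. Almost surely $Y_0=x$, $Y_m\in B$, and

$$u_0(\omega_{i,l})=g_{i,l-1}\cdots g_{i,0},\qquad v_0(\omega_{i,l})=g_{i,k}\cdots g_{i,l}. \tag{3.2}$$

Let $\mathbb P_i$ be the average over $l$ of the laws of $\omega_{i,l}$. It is the limit law of $\omega^{n,i}$ shifted by a uniform point of the $i$th window. Hence it is shift-invariant and carried by $\Omega_0$. The law of each $\omega_{i,l}$ is at most $k\mathbb P_i$. By Lemma B.1(b), almost surely each $\omega_{i,l}$ is generic for an ergodic measure $Q_{i,l}$ on $\Omega_0$ and belongs to its support.

*Step 2: the entropy.* Use (3.1), Lemma B.1(c), and the convexity and lower semicontinuity of $R$. For each $\ell$ they give

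$$\tau\sum_iR((\mathbb P_i)_{[\ell]}\|\vartheta^\ell)\le\ell c.$$

Divide by $\ell$ and let $\ell\to\infty$. By Lemma B.1(a) and (b),

$$\mathbb E\,\mathcal H\le c,\qquad\text{where }\ \mathcal H=\frac\tau k\sum_{i,l}h(Q_{i,l}). \tag{3.3}$$

*Step 3: the displacement.* Put $g_i=g_{i,k}\cdots g_{i,0}$, and define $g^n_i$ in the same way. By (A.2), for large $n$,

$$Y^n_i=g^n_iY^n_{i-1}+\frac1n\sum_{j=n_{i-1}}^{n_i-1}\varphi(Y^n_{i-1},\sigma^j\omega^{n,i})+O(\tau^2).$$

Replacing $\varphi$ by $\varphi_\ell(y,\omega)=\frac1\ell\sum_{j<\ell}\varphi(y,\sigma^j\omega)$ changes the right side by $O(\ell/n)$. Given the letters, the mean of $\varphi_\ell$ over the $k$ sampled times differs in $L^1$ from its mean over the window by at most $Ck^{-1/2}=C\tau$. This bound does not depend on $\ell$. Let $n\to\infty$ and then $\ell\to\infty$. Since the $\omega_{i,l}$ are generic, we obtain $\mathbb E\,d_i\le C\tau^2$, where

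$$d_i=\Big|Y_i-g_iY_{i-1}-\frac\tau k\sum_l\int\varphi(Y_{i-1},\cdot)\,dQ_{i,l}\Big|.$$

Together with (3.3), this shows that $\mathcal H+\tau^{-1/2}\sum_id_i$ has mean at most $c+C\sqrt\tau$. We can therefore fix one outcome for which all the almost sure statements above hold and

$$\mathcal H\le c+C\sqrt\tau,\qquad \sum_id_i\le(c+C)\sqrt\tau. \tag{3.4}$$

*Step 4: the program.* Fix $i$ and omit it from the double subscripts. Let $\bar u_l$ and $\bar v_l$ be the two products in (3.2). Apply Lemma C.1 to $Q_l$ and $(\bar u_l,\bar v_l)$. It gives an idempotent $e_l$ and an $e_l$-regime $Q'_l$ with

$$e_l\bar u_l=\bar u_l,\qquad \bar v_le_l=\bar v_l,\qquad h(Q'_l)=h(Q_l).$$

Under $Q'_l$ we have $v_1u_1\bar u_ly=\bar u_ly$. The chain rule and (C.1) therefore give

$$D\bar v_l(\bar u_ly)\,V_{Q'_l}(\bar u_ly)=\int\varphi(y,\cdot)\,dQ_l. \tag{3.5}$$

Define

$$\Psi_i=g_{i,k}\,\Phi^{Q'_k}_{\tau/k}\,e_k\,g_{i,k-1}\cdots\Phi^{Q'_1}_{\tau/k}\,e_1\,g_{i,0}.$$

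We apply Lemma A.1(b) with $s_l=e_lg_{i,l-1}$ for $l\le k$ and $s_{k+1}=g_{i,k}$. The perturbations are the displacements along the flows. Forward and backward induction give

$$s_l\cdots s_1=\bar u_l,\qquad s_{k+1}\cdots s_{l+1}=\bar v_l.$$

Starting from $y$, the $l$th displacement is $\frac\tau kV_{Q'_l}(\bar u_ly)+O(\tau^2/k)$. By (3.5),

$$\Psi_iy=g_iy+\frac\tau k\sum_l\int\varphi(y,\cdot)\,dQ_l+O(\tau^2).$$

Hence $|\Psi_iY_{i-1}-Y_i|\le d_i+C\tau^2$.

The maps $\Psi_1,\dots,\Psi_m$, performed in turn, define a program $\pi$ with $H(\pi)=\mathcal H$. By Lemma B.2, each $\Psi_i$ has Lipschitz constant at most $e^{C\tau}$ in the metric $\rho$ of (A.1). Thus

$$|\psi_\pi(1)-Y_m|\le C\Big(\sum_id_i+\tau\Big).$$

For large $m$, (3.4) shows that $\psi_\pi(1)$ is within $\delta$ of $B$ and that $H(\pi)\le c+C\sqrt\tau$. Letting $m\to\infty$ completes the proof. ∎

## 4. Proof of the lower bound.

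We prove Proposition 2.2(b). To imitate a regime, we take a typical word and attach a short word at each end. The two short words supply the maps $u_0$ and $v_N$.

For a word $w$, let $T_w$ be the map obtained by running the recursion along $w$ with gain $1/n$. It also depends on the letter preceding $w$. All estimates are uniform in that letter.

**LEMMA 4.1.** *Let $Q$ be an ergodic $e$-regime with $h(Q)<\infty$. Let $y\in E$, $s,s'\in\Sigma$, and $0<\tau\le1$. There are integers $M_n=n\tau+O(1)$ and Borel sets $A_n\subset\mathcal S^{M_n}$ such that*

$$\liminf_n\tfrac1n\log\vartheta^{M_n}(A_n)\ge-\tau h(Q)$$

*and, for large $n$ and all $w\in A_n$,*

$$|T_wy-s'\Phi^Q_\tau(esy)|\le C\tau^2.$$

*If $u_0=v_0=e$ almost surely, then $M_n$ can be any prescribed sequence of the form $n\tau+O(1)$.*

*Proof.* Put $y'=esy$, and let $N=n\tau+O(1)$ be integers. By the ergodic theorem, the compact set

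$$G_N=\Big\{\omega\in\operatorname{supp}Q:\Big|\frac1N\sum_{j=0}^{N-1}\varphi(y',\sigma^j\omega)-V_Q(y')\Big|\le\tau\Big\}$$

satisfies $Q(G_N)\to1$. Let $G'_N$ be its projection on $(z_1,\dots,z_N)$. The entropy inequality

$$Q_{[N]}(G'_N)\log\frac1{\vartheta^N(G'_N)}\le R(Q_{[N]}\|\vartheta^N)+\log2$$

gives $\vartheta^N(G'_N)\ge e^{-N(h(Q)+o(1))}$.

Fix $\varepsilon>0$. Cover $\Sigma$ by finitely many closed balls $U_1,\dots,U_r$ of radius $\varepsilon$ centered at finite compositions. For each $a$ there are $\ell_a\ge0$ and a nonempty open set $O_a\subset\mathcal S^{\ell_a}$ of words whose compositions lie in $U_a$. Since $\vartheta$ has full support, $\vartheta^{\ell_a}(O_a)>0$.

Let $G_N^{a,a'}$ be the projection of the compact set

$$G_N\cap\{u_0es\in U_a,\ s'v_N\in U_{a'}\}.$$

These sets cover $G'_N$, so one of them has measure at least $r^{-2}\vartheta^N(G'_N)$. For that pair, put

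$$A_n=O_a\times G_N^{a,a'}\times O_{a'},\qquad M_n=\ell_a+N+\ell_{a'}.$$

The probability estimate follows.

Let $w\in A_n$, and let $\omega$ be a point of the compact set above that projects to its middle part. Multiplication on $\Sigma$ is uniformly continuous. At position $j$ of the middle part, the compositions up to and after that position are therefore uniformly close to $u_jes$ and $s'v_j$ when $\varepsilon$ is small. The composition of all of $w$ is close to $s'v_ju_jes=s'es$. Since $v_ju_jy'=y'$,

$$D(s'v_j)(u_jy')\,b(u_{j-1}y',z_{j-1},z_j)=Ds'(y')\,\varphi(y',\sigma^{j-1}\omega).$$

The two short words and the first letter of the middle part contribute $O(1/n)$ to the sum in (A.2), for fixed $\varepsilon$. Choose $\varepsilon$ small in terms of $\tau$ and $y$, and then $n$ large. Then (A.2) and the definition of $G_N$ give

$$T_wy=s'y'+\tau Ds'(y')V_Q(y')+O(\tau^2)=s'\Phi^Q_\tau(y')+O(\tau^2).$$

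If $u_0=v_0=e$ almost surely, one pair $(a,a')$ serves for every $N$. We may then choose $N$ to obtain the prescribed $M_n$. ∎

Now let $H(\pi)<\infty$ and $\tau>0$. We first make the regimes ergodic. Divide each stage of $\pi$ into pieces of length at most $\tau$. Consider a piece of length $\tau'$ with $e$-regime $Q$ and initial point $y\in E_e$.

Almost every ergodic component of $Q$ is an $e$-regime. By Lemma B.1(b), the vector $(V_Q(y),h(Q))$ is the mean of the corresponding vectors of the components. The mean of an integrable vector in a finite-dimensional space lies in the convex hull of its values on any set of full measure. Hence

$$(V_Q(y),h(Q))=\sum_l\lambda_l\,(V_{Q_l}(y),h(Q_l))$$

for finitely many ergodic $e$-regimes $Q_l$ and positive weights with sum one. Run the $Q_l$ in turn for times $\lambda_l\tau'$. This has the same entropy cost and carries $y$ to $\Phi^Q_{\tau'}(y)+O(\tau'^2)$.

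Make this replacement on every piece. By Lemma B.2, the new program $\pi'$ satisfies

$$H(\pi')=H(\pi),\qquad |\psi_{\pi'}(1)-\psi_\pi(1)|\le C\tau.$$

Apply Lemma 4.1 to each stage of $\pi'$. Take for $y$ the position just before the stage and for $s$ its initial jump. Take $s'$ to be the identity, except in the last stage, where it is the terminal jump.

Concatenate the resulting sets of words. The total length is $N_n=n+O(1)$. By independence, the probability of the concatenated set is at least $e^{-n(H(\pi)+o(1))}$. The squared lengths of the stages sum to at most $\tau$. Lemma A.1(a) therefore gives $|X^n_{N_n}-\psi_\pi(1)|\le C\tau$ on this set. Choose $\tau$ with $C\tau\le\delta$.

The property $u_0=v_0=e$ passes to almost all ergodic components. So the last assertion of Lemma 4.1, applied to the final stage, gives the last assertion of the proposition. ∎

## 5. The case of finitely many linear maps.

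Under the next hypothesis, the eigenvalue problem of [3] is replaced by finitely many such problems, one for each set of maps that can remain in use.

*Hypothesis* H.2. $E=\mathbb R^d$, and $\mathcal S$ is a finite disjoint union of nonempty compact sets $\mathcal S_a$, $a\in\mathcal A$. On $\mathcal S_a$ the map $W_\zeta$ equals a matrix $W_a$. For each nonempty $A\subset\mathcal A$ there is a matrix $\Pi_A$ such that

(a) $W_a\Pi_A=\Pi_AW_a=\Pi_A$ for $a\in A$;

(b) $W_{a_j}\cdots W_{a_1}\to\Pi_A$ for every sequence in $A$ that takes each value of $A$ infinitely often.

Each $\Pi_A$ is then an idempotent of $\Sigma$. The hypothesis holds for commuting idempotent matrices, with $\Pi_A=\prod_{a\in A}W_a$.

It also holds for symmetric stochastic matrices with positive diagonals, where $\Pi_A$ is the orthogonal projection on the common fixed space. Indeed, such matrices satisfy $|W_ay|<|y|$ unless $W_ay=y$. For a finite family with this property, every orbit converges to a common fixed point of the matrices used infinitely often [9]. Part (a) identifies the limit.

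Put $\mathcal S_A=\bigcup_{a\in A}\mathcal S_a$. Let $\mathcal M_A$ be the set of probability measures $\gamma$ on $\mathcal S_A^2$ whose two marginals agree, and denote the common marginal by $\bar\gamma$. Define

$$L_A(y,\beta)=\inf\Big\{R\big(\gamma\,\|\,\bar\gamma\otimes p(\cdot|y,\cdot)\big):\gamma\in\mathcal M_A,\ \Pi_A\!\int b(y,\zeta)\,\bar\gamma(d\zeta)=\beta\Big\}. \tag{5.1}$$

By the usual variational formula for a principal eigenvalue (compare [3, Lemma B.2]), $L_A(y,\cdot)$ is the Legendre–Fenchel transform of the logarithm of the principal eigenvalue of

$$f\mapsto\int_{\mathcal S_A}e^{\langle\alpha,\Pi_Ab(y,\zeta)\rangle}f(\zeta)\,p(d\zeta|y,\cdot).$$

The proofs use only (5.1).

Call a pair $(\psi,A(\cdot))$ *admissible* if there is a partition $0=t_0<\dots<t_k=1$ with the following two properties.

- On each $[t_{i-1},t_i)$ the set $A(t)$ is constant and nonempty, and $\psi$ is absolutely continuous with values in the range of $\Pi_{A(t)}$.
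- $\psi(t_i)\in\Sigma\psi(t_i-)$ for $0\le i\le k$, where $\psi(0-)=x$.

The *action* of the pair is $\int_0^1L_{A(t)}(\psi,\dot\psi)\,dt$.

**THEOREM 5.1.** *Assume* H.1 *and* H.2. *Then $(\mu^n,X^n_n)$ satisfies the large deviation principle. Its rate function is the envelope of the function that assigns to $(\mu,y)$ the infimum of the action over admissible pairs with*

$$\mu=\int_0^1\delta_{(t,\psi(t))}\,dt,\qquad y=\psi(1).$$

*The rate function in Theorem* 2.1(b) *is the envelope of the infimum of the action over admissible pairs with $\Gamma\psi=\phi$.*

*Proof.* Call a regime *plain* if, for some $A$, its letters lie in $\mathcal S_A$ and $u_j=v_j=e=\Pi_A$. We first show that plain regimes suffice.

Let $Q$ be ergodic on $\Omega_0$ and put $A=\{a:Q(z_0\in\mathcal S_a)>0\}$. Then $W_{(0,j]}\to\Pi_A$ almost surely. Consequently

$$u_j-\Pi_Au_j=(W_{(0,j]}-\Pi_A)u_0\to0,\qquad v_0-v_0\Pi_A=v_j(W_{(0,j]}-\Pi_A)\to0.$$

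By stationarity, $u_j=\Pi_Au_j$ and $v_j=v_j\Pi_A$ for all $j$. By H.2(a), neither $u_j$ nor $v_j$ depends on $j$, and by ergodicity both are deterministic. The conclusion of Lemma C.1 thus holds with $e=\Pi_A$ and the plain regime that has the same letters as $Q$.

Section 3 now produces programs with plain regimes only. For these, Proposition 2.2(b) holds with $N_n=n$. The proof of Theorem 2.1, with $X^n_n$ appended to $\int f\,d\mu^n$, gives both large deviation principles with the infimum taken over such programs. It remains to compare their costs with the action.

If $(z_0,z_1)$ has law $\gamma$ under a plain regime, its drift is $\Pi_A\int b(y,\zeta)\,\bar\gamma(d\zeta)$. By Lemma B.1(a), its running cost is at least

$$R(\gamma\|\bar\gamma\otimes\vartheta)-\int\log\tilde p^y\,d\gamma=R(\gamma\|\bar\gamma\otimes p(\cdot|y,\cdot)), \tag{5.2}$$

with equality for Markov letters. So a program with plain regimes defines an admissible pair whose action is at most its cost.

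Conversely, take an admissible pair of finite action and a measurable selection $\gamma_t$ of minimizers in (5.1). Refine the partition to mesh $\varepsilon$ and average $\gamma_t$ over each interval. Use the plain Markov regimes with these pair marginals, and keep the jumps of $\psi$.

The drift is linear in $\gamma$ and Lipschitz in $y$. By Gronwall's inequality, the path of this program converges uniformly to $\psi$ as $\varepsilon\to0$. Averaging does not increase the time integral of the first term of (5.2), by convexity. The integral of the second term converges, by uniform continuity. The two envelopes therefore agree. ∎

For a single map equal to the identity, this is Theorem 2.1 of [3] in the case of a jointly continuous density.

For pairwise gossip, $a$ is an edge and $W_a$ averages the estimates at its endpoints. Then $\Pi_A$ averages over the connected components of the graph with edge set $A$. Suppose that the letters are independent, that edge $a$ is drawn with probability $q_a$ independently of the data, and that $b$ does not depend on the edge. Then $L_A$ is the Cramér transform of $\Pi_Ab$ plus the constant $-\log\sum_{a\in A}q_a$. The network pays this constant to split, its components evolve separately, and they merge at no cost.

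The averaging scheme $Y_j=W_{Z_j}\big(\frac{j-1}jY_{j-1}+\frac1jO(Z_j)\big)$ of [1] satisfies $Y_n=X^n_n$ with $x=0$ and $b(y,\zeta)=W_\zeta O(\zeta)$. For bounded observations and finitely many symmetric stochastic matrices with positive diagonals, Theorem 5.1 gives its joint large deviation principle on every network.

For stale copies the envelope can be removed. Write the state as $(\theta,y^1,\dots,y^r)$, and let $b=(F,0,\dots,0)$. For $1\le a\le r$, let $W_a$ replace $y^a$ by $\theta$ and leave the other components unchanged. Let $\mathcal A$ consist of $1,\dots,r$ and possibly $0$, where $W_0$ is the identity. These matrices are commuting idempotents. The stochastic average gradient method [17] has this form.

Put $\ell_A(y,\beta)=L_A(y,\Pi_A(\beta,0,\dots,0))$ and $\ell_\emptyset=\infty$. A *schedule* is a family $K=(K_1,\dots,K_r)$ of closed subsets of $[0,1]$ containing $0$. Given a path $\phi$, define

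$$k_a(t)=\max(K_a\cap[0,t]),\qquad A_K(t)=\{a\in\mathcal A:a=0\text{ or }t\in K_a\},$$

$$\phi_K(t)=\big(\phi(t),\phi(k_1(t)),\dots,\phi(k_r(t))\big).$$

**COROLLARY 5.2.** *In this model assume* H.1, *and let all copies start at $\theta_0$. The interpolated estimates satisfy the large deviation principle with rate function*

$$J(\phi)=\min_K\int_0^1\ell_{A_K(t)}(\phi_K(t),\dot\phi(t))\,dt$$

*if $\phi$ is absolutely continuous and $\phi(0)=\theta_0$, and $J(\phi)=\infty$ otherwise.*

*Proof.* An admissible pair of finite action defines a schedule. Let $K_a$ be the closure of the set formed by $0$, the times with $a\in A(t)$, and the jumps that refresh $y^a$. Then $\psi=\phi_K$ and $A(t)\subset A_K(t)$ almost everywhere. Since $\ell_A$ decreases as $A$ grows, $J(\phi)$ is at most the action.

Next let $\phi^m\to\phi$ uniformly, with schedules $K^m$ of bounded cost and minimizers $\gamma^m_t$. Along a subsequence, $K^m_a\to K_a$ in the Hausdorff metric and $dt\,\gamma^m_t\to dt\,\gamma_t$ weakly. We have $k^m_a(t)\to k_a(t)$ except at the countably many points of $K_a$ that are isolated from the left. A compact interval disjoint from $K_a$ is eventually disjoint from $K^m_a$. Hence $\gamma_t\in\mathcal M_{A_K(t)}$ almost everywhere.

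The integral equation for $\phi^m$ and the integral of the second term of (5.2) pass to the limit. The integral of the first term is a relative entropy on $[0,1]\times\mathcal S^2$, so it is lower semicontinuous. Thus the minimum is attained and $J$ is lower semicontinuous. It follows that $J$ is at most the envelope in Theorem 5.1.

Finally let $J(\phi)<\infty$, with optimal $K$ and $\gamma_t$. Add to each $K_a$ all its gaps of length less than $\varepsilon$. This leaves finitely many gaps and changes $k_a$ by at most $\varepsilon$. Solve the equation for the estimate with the new schedule and the same $\gamma_t$. The result is an admissible pair. By Gronwall's inequality its path converges uniformly to $\phi_K$, and by (5.2) its action is at most $J(\phi)+o(1)$. ∎

## 6. Two examples.

*Example* 6.1 (*no integral action*). Let $\theta_0=\eta_0=0$ and

$$\theta_{j+1}=\theta_j+\tfrac1n(\chi_{j+1}-2\eta_{j+1}),$$

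where the $\chi_j$ are independent fair signs. Independently at each step, $\eta_{j+1}=\theta_j$ with probability $q\in(0,1)$, and otherwise $\eta_{j+1}=\eta_j$. For fixed $\theta$ the noise satisfies Doeblin's condition. By Theorem 2.1 and Remark (3), the estimate has a rate function $J$.

The action of the stationary fixed process is finite only if $|\dot\phi+2\phi|\le1$, which confines $\phi$ to $[-\frac12,\frac12]$. However, consider the paths

$$\phi_1(t)=t,\qquad \phi_2(t)=\min(t,\tfrac32-2t).$$

The first results from positive signs and no refresh. The second results from a single refresh at time $\frac12$, with positive signs before it and negative signs after it. Both have $J\le\log\frac2{1-q}$.

Let $\phi_3$ follow $\phi_2$ until time $\frac58$, when it equals $\frac14$, and then rise with slope $1$. Its last piece is a time translate of a piece of $\phi_1$. If $J$ had the form $\int L(\phi,\dot\phi)\,dt$ with a Borel function $L\ge0$, then $J(\phi_3)$ would be finite.

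Suppose that the process is close to $\phi_3$. The descent with slope $-2$ forces $\eta_j>\frac15$ at some step of the descent. Every later value of $\eta$ is either that value or a later value of $\theta$, so it also exceeds $\frac15$. All later slopes are then at most $\frac35$, a contradiction. A small neighborhood of $\phi_3$ thus has probability zero for large $n$, and $J(\phi_3)=\infty$. Hence no such $L$ exists.

*Example* 6.2 (*no large deviation principle without* H.1(c)). Let $\alpha$ be smooth, with support in $(0,\frac12)$ and integral $\pi$. The slow variables $(t_j,y_j)$ start at zero. The noise lies in the closed unit disc of $\mathbb C$ and starts at $\eta_0=1$. Put

$$t_{j+1}=t_j+\tfrac1n,\qquad y_{j+1}=y_j+\tfrac1n\operatorname{Re}\eta_{j+1}.$$

Independently at each step, $\eta_{j+1}=0$ with probability $q\in(0,1)$, and otherwise $\eta_{j+1}=e^{i\alpha(t_j)}\eta_j$. The maps are smooth and nonexpansive in $\eta$, and each fixed process satisfies Doeblin's condition. Only the bounds on derivatives in H.1(c) fail.

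By the trapezoidal rule, $\sum_j\alpha(j/n)=n\pi+o(1)$. Let $D_n$ be the increment of $y$ over $[\frac12,1]$. For large even $n$ we have $P(D_n\ge\frac25)\ge(1-q)^n$. For large odd $n$ we have $P(D_n>\frac15)=0$. No rate function is compatible with both statements.

## Appendix A. A first order expansion.

Define

$$\rho(y,y')=\sup_{s\in\Sigma}|sy-sy'|. \tag{A.1}$$

Then $|y-y'|\le\rho(y,y')\le C_0|y-y'|$, and every $s\in\Sigma$ is nonexpansive for $\rho$.

**LEMMA A.1.** (a) *If $w$ has length $N$, then $\rho(T_wy,T_wy')\le e^{CN/n}\rho(y,y')$.*

(b) *Let $y_0\in E$ and $y_j=s_jy_{j-1}+\Delta_j\in E$ for $1\le j\le N$, where $s_j\in\Sigma$ and $\sum|\Delta_j|\le C\tau$. Put $u_j=s_j\cdots s_1$ and $v_j=s_N\cdots s_{j+1}$. Then $|y_j-u_jy_0|=O(\tau)$ and*

$$y_N=u_Ny_0+\sum_{j=1}^NDv_j(u_jy_0)\Delta_j+O(\tau^2).$$

(c) *If $w=(z_1,\dots,z_N)$ is preceded by $z_0$, and $u_j=W_{(0,j]}$, $v_j=W_{(j,N]}$, then*

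$$T_wy=u_Ny+\frac1n\sum_{j=1}^NDv_j(u_jy)\,b(u_{j-1}y,z_{j-1},z_j)+O\big((N/n)^2\big). \tag{A.2}$$

*Proof.* (a) Consider one step and suppress its letters. For $s\in\Sigma$,

$$s\big(Wy+\tfrac1nb(y)\big)=sWy+\int_0^{1/n}Ds\big(Wy+rb(y)\big)\,b(y)\,dr.$$

The integrand is $C$-Lipschitz in $y$, and $sW\in\Sigma$. So one step multiplies $\rho$ by at most $1+C/n$.

(b) Nonexpansiveness gives $\rho(y_j,u_jy_0)\le C_0\sum_{i\le j}|\Delta_i|$. Since $E$ is convex and $Dv_j$ is Lipschitz,

$$v_jy_j-v_{j-1}y_{j-1}=v_j(y_j)-v_j(y_j-\Delta_j)=Dv_j(u_jy_0)\Delta_j+O(\tau|\Delta_j|).$$

Now sum over $j$.

(c) Apply (b) with $\tau=N/n$ and use the Lipschitz property of $b$. ∎

## Appendix B. Properties of the functions $h$ and $V_Q$.

A point $\omega$ is *generic* for a measure if $\frac1\ell\sum_{j<\ell}\delta_{\sigma^j\omega}$ converges weakly to that measure. The first lemma collects standard facts.

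**LEMMA B.1.** *Let $Q$ be shift-invariant on $\Omega$.*

(a) *$\ell^{-1}R(Q_{[\ell]}\|\vartheta^\ell)$ increases to $h(Q)$. If $\gamma=Q_{[2]}$, then $h(Q)\ge R(\gamma\|\bar\gamma\otimes\vartheta)$, with equality when the letters form a Markov chain.*

(b) *$Q$-almost every $\omega$ is generic for an ergodic measure $Q^\omega$ and lies in its support. Moreover $Q=\int Q^\omega\,dQ$ and $h(Q)=\int h(Q^\omega)\,dQ$.*

(c) *If $P$ is a probability measure on $\mathcal S^n$ and $P_j$ is its marginal on the coordinates $j+1,\dots,j+\ell$, then*

$$\sum_{j=0}^{n-\ell}R(P_j\|\vartheta^\ell)\le\ell R(P\|\vartheta^n).$$

*Proof.* (a) By the chain rule, $R(Q_{[\ell]}\|\vartheta^\ell)$ is the sum over $j\le\ell$ of the mean relative entropy of the law of $z_j$ given $z_1,\dots,z_{j-1}$. By convexity and stationarity these terms are nondecreasing. The second equals $R(\gamma\|\bar\gamma\otimes\vartheta)$, and for a Markov chain so do all later ones.

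(b) This is the ergodic decomposition theorem, together with the integral formula for specific relative entropy applied to the law of the letters. See [5, sections 5.2 and 5.4] and [6].

(c) Relative entropy with respect to a product measure is superadditive over disjoint blocks. Apply this to each residue class of $j$ modulo $\ell$. ∎

**LEMMA B.2.** *Let $Q$ be an $e$-regime. Then $V_Q$ is bounded by $C$ and is $C$-Lipschitz. It generates a forward flow on $E_e$, and*

$$\Phi^Q_t(y)=y+tV_Q(y)+O(t^2),\qquad \rho(\Phi^Q_ty,\Phi^Q_ty')\le e^{Ct}\rho(y,y').$$

*Proof.* The bounds on $V_Q$ follow from H.1. Let $y\in E_e$ and $0<t\le\varepsilon_0$. By H.1(a) and convexity, the point

$$y_t=\int v_1\big(u_1y+t\,b(u_0y,z_0,z_1)\big)\,dQ$$

belongs to $E$. Since $v_1u_1y=y$, it equals $y+tV_Q(y)+O(t^2)$. Differentiating $ev_1=v_1$ at $u_1y$ gives $De(y)V_Q(y)=V_Q(y)$. The point $ey_t\in E_e$ therefore also equals $y+tV_Q(y)+O(t^2)$.

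Nagumo's theorem [15] states that a bounded Lipschitz field $V$ on a closed set $M$ generates a forward flow on $M$ if $\operatorname{dist}(y+tV(y),M)=o(t)$ for all $y\in M$. This gives the flow, and the first estimate follows. For the second, let $s\in\Sigma$ and write

$$s\Phi^Q_ty=sy+\int_0^t(Ds\,V_Q)(\Phi^Q_ry)\,dr.$$

The field $Ds\,V_Q$ is $C$-Lipschitz. Subtract the same identity for $y'$, take the supremum over $s$, and apply Gronwall's inequality. ∎

## Appendix C. Factorization through an idempotent.

We use one structural fact. Every nonempty compact Hausdorff semigroup $T$ with continuous multiplication contains an idempotent $e$ such that $eTe$ is a group with identity $e$ [16], [10, Chapter 1].

**LEMMA C.1.** *Let $Q$ be an ergodic shift-invariant measure on $\Omega_0$, and let $(\bar u,\bar v)$ belong to the support of the law of $(u_0,v_0)$. There are an idempotent $e$ with $e\bar u=\bar u$ and $\bar ve=\bar v$, and an $e$-regime $Q'$, such that*

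$$\text{under }Q'\text{ the sequence }(z_j,\ u_j\bar u,\ \bar vv_j)_{j\in\mathbb Z}\text{ has law }Q. \tag{C.1}$$

*In particular $h(Q')=h(Q)$.*

*Proof.* The set

$$T=\{g\in\Sigma:g\bar u=\bar u,\ \bar vg=\bar v\}$$

is a compact semigroup containing the identity. Choose an idempotent $e\in T$ such that $eTe$ is a group.

For each $m$, let $U_m$ be the open ball of radius $1/m$ about $(\bar u,\bar v)$. The event $\{(u_0,v_0)\in U_m\}$ has positive probability, so it contains a point $\omega^m\in\Omega_0$ that is generic for $Q$. This point returns to the event infinitely often. Choose a return time $N_m\ge m$ so large that

$$\frac1{N_m}\sum_{j<N_m}\delta_{\sigma^j\omega^m}\to Q\qquad\text{as }m\to\infty. \tag{C.2}$$

Below, the coordinates and the compositions $W_{(i,j]}$ are those of $\omega^m$.

Put $g_m=W_{(0,N_m]}$. Along a subsequence, $g_m\to g$. Since $g_mu_0=u_{N_m}$ and $v_{N_m}g_m=v_0$, we have $g\in T$. Let $g'$ be the inverse of $ege$ in $eTe$. Then

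$$g'ge=e,\qquad eg'=g',\qquad \bar vg'=\bar v.$$

Define $\tilde\omega^m\in\Omega$ to have coordinates

$$(z_j,u'_j,v'_j)=\big(z_j,\ W_{(0,j]}e,\ g'W_{(j,N_m]}\big),\qquad 0\le j\le N_m,$$

and arbitrary coordinates elsewhere. Let $Q'$ be a limit point of $N_m^{-1}\sum_{j<N_m}\delta_{\sigma^j\tilde\omega^m}$. It is shift-invariant and carried by $\Omega_0$. Moreover $ev'_j=v'_j$, and $v'_ju'_j=g'g_me\to e$. Thus $Q'$ is an $e$-regime.

Finally compare

$$u'_j\bar u=W_{(0,j]}\bar u\quad\text{with}\quad u_j=W_{(0,j]}u_0,$$

and

$$\bar vv'_j=\bar vW_{(j,N_m]}\quad\text{with}\quad v_j=v_{N_m}W_{(j,N_m]}.$$

We have $u_0\to\bar u$ and $v_{N_m}\to\bar v$, and multiplication on $\Sigma$ is uniformly continuous. The distance between the members of each pair therefore tends to zero, uniformly in $0\le j\le N_m$. Together with (C.2), this proves (C.1). ∎
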